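# A Direct Count for Combinatorial Bounds on the Probability of Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vorontsov's bound on the probability of overfitting in terms of the splitting and similarity profile is proved at full strength by one count of test samples. The proof needs no auxiliary lemma, recurrence, conditioning, or hypergeometric distribution. The same viewpoint replaces the recurrent method by a product identity. The exact formula of the method of generating and destroying sets is also proved, and the computation for a unimodal chain is shortened.

**Key words:** statistical learning theory, probability of overfitting, empirical risk minimization, splitting and similarity profile, unimodal chain of predictors.

## 1. INTRODUCTION

Classical generalization bounds [5] charge separately for every predictor that can be distinguished on the data, so they can be far larger than the true probability of overfitting. Vorontsov [6] studied this probability for a fixed sample divided at random into training and test parts. He obtained exact formulas, and from them an explicit upper bound that reflects two effects. The *effect of splitting* is that a predictor with many errors is rarely selected. The *effect of similarity* is that neighboring predictors compete for the same training samples.

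The aim of this note is to simplify the proof of that bound, [6, Theorem 6]. The paper [6] does not single out a main theorem. We give this role to Theorem 6 because it concludes the paper's principal line of argument, resting on Lemmas 1–4 and Theorems 1, 2, 4, and 5. The other natural candidate, the exact formula [6, Theorem 2], is proved here as well.

The simplest earlier derivation known to us goes through the splitting and connectivity bound of Vorontsov and Ivahnenko [7], which already avoids the recurrence. That route has four steps:

1. Attach two sets of objects to each predictor, and show that they give necessary conditions for its selection.
2. Prove an inequality version of the formula of generating and destroying sets.
3. Apply the hypergeometric law to the remaining objects.
4. Evaluate the destroying sets and the hypergeometric factors when an error-free predictor exists.

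Our proof reduces step 1 to the remark that a largest set cannot be enlarged, and replaces steps 2–4 by one binomial coefficient. The observation behind step 1 belongs to [6, 7]. What we gain over [7] is the removal of the apparatus around it.

We also use the standard description of overfitting as the failure of a training sample to meet a large error set [2]. Decomposing such an event by the first set on a list is the disjoint products method of reliability theory; see Ball and Provan [1]. Kochedykov [3] applied refinements of the union bound to similar predictors, and Makhalova and Kuznetsov [4] gave exact bounds for lattices of predictors.

Section 2 fixes the notation, and Section 3 contains the entire proof of the main theorem. The remaining sections treat the recurrent method (Section 4), the exact formula (Section 5), and the unimodal chain (Section 6). No cited result is used in any proof.

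## 2. THE PROBABILITY OF OVERFITTING

Let $\mathbb X$ be a set of $L=l+k$ objects, where $l,k\ge1$. The *training sample* $X$ is a uniformly random $l$-element subset of $\mathbb X$, and the *test sample* is $\bar X=\mathbb X\setminus X$. Square brackets denote the indicator of a condition. The binomial coefficient $C_n^j$ is zero unless $0\le j\le n$.

As in [6], the predictors in the set $A$ have pairwise distinct error vectors. We therefore **identify each predictor with the set of objects on which it errs**. Thus $A$ is a family of subsets of $\mathbb X$, and a predictor that is correct on $\mathbb X$ is the empty set.

A *learning algorithm* $\mu$ assigns a predictor $\mu X\in A$ to each $X$. It performs *empirical risk minimization* (ERM) if $\mu X$ minimizes $|a\cap X|$ over $a\in A$. An ERM algorithm is *pessimistic* if it maximizes $|a\cap\bar X|$ among the minimizers. Fix $\varepsilon\in(0,1)$ and put

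$$\delta(a,X)=\frac{|a\cap\bar X|}{k}-\frac{|a\cap X|}{l},\qquad Q_\varepsilon=\mathrm P[\delta(\mu X,X)\ge\varepsilon].$$

We say that $\mu$ *overfits* on $X$ if $\delta(\mu X,X)\ge\varepsilon$.

An object $x\notin a$ *extends* $a$ if $a\cup\{x\}\in A$. The *connectivity* $q(a)$ is the number of objects that extend $a$. The *splitting and similarity profile* $\Delta_{mq}$ is the number of $a\in A$ with $|a|=m$ and $q(a)=q$.

## 3. SPLITTING AND SIMILARITY BOUND

**Theorem 1** ([6, Theorem 6]). *If $\varnothing\in A$ and $\mu$ is any ERM algorithm, then*

$$Q_\varepsilon\le\sum_{m=\lceil\varepsilon k\rceil}^{L}\ \sum_{q=0}^{L}\Delta_{mq}\frac{C_{L-m-q}^{\,l-q}}{C_L^l}.\tag{1}$$

**Proof.** Suppose that $\mu$ overfits on $X$. Since $\varnothing\in A$, the predictor $\mu X$ has no training errors, so it is a subset of $\bar X$ of size at least $\varepsilon k$. Assign $\bar X$ to a largest predictor $a\subseteq\bar X$, and put $m=|a|\ge\varepsilon k$ and $q=q(a)$.

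None of the $q$ objects extending $a$ lies in $\bar X$, because $a$ is largest. Hence $\bar X$ consists of $a$ and $k-m$ of the other $L-m-q$ objects. At most $C_{L-m-q}^{k-m}=C_{L-m-q}^{l-q}$ test samples are therefore assigned to $a$. Sum over all $a$ with $|a|\ge\varepsilon k$ and divide by $C_L^l$. ∎

**Remark 1.** The hypotheses on $A$ and the right-hand side of (1) are those of [6], where $\mu$ is taken to be pessimistic. Both effects are visible in the count: splitting puts $m$ objects into the test sample, and similarity keeps $q$ objects out of it.

## 4. EXACT BOUND WITHOUT RECURRENCE

The recurrent method of [6] computes $Q_\varepsilon$ by updating a list of signed terms for every predictor. Under the same hypotheses, the answer can be written down directly.

Call a predictor *large* if it has at least $\varepsilon k$ elements. Let $a_1,\dots,a_N$ be any list of large predictors that includes all the inclusion-minimal large ones. The order is arbitrary. Let $r_i$ be the number of objects $x$ such that $a_j\setminus a_i=\{x\}$ for some $j<i$. For $J\subseteq\{1,\dots,N\}$, write $a_J=\bigcup_{j\in J}a_j$.

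**Theorem 2.** *If $\varnothing\in A$ and $\mu$ is a pessimistic ERM algorithm, then*

$$Q_\varepsilon=\sum_{J\ne\varnothing}(-1)^{|J|-1}\frac{C_{L-|a_J|}^{\,l}}{C_L^l}\ \le\ \sum_{i=1}^N\frac{C_{L-|a_i|-r_i}^{\,l-r_i}}{C_L^l}.\tag{2}$$

**Proof.** The algorithm returns a largest predictor contained in $\bar X$. It therefore overfits exactly when $\bar X$ contains a large predictor, or equivalently one of the $a_i$. With $e_i=[a_i\subseteq\bar X]$, this says

$$[\delta(\mu X,X)\ge\varepsilon]=1-\prod_{i=1}^N(1-e_i)=\sum_{i=1}^N e_i\prod_{j<i}(1-e_j).\tag{3}$$

Expand the middle expression. The product $\prod_{j\in J}e_j$ equals 1 for exactly $C_{L-|a_J|}^l$ training samples, which gives the equality in (2).

If the $i$th term on the right of (3) equals 1, then $X$ avoids $a_i$ and contains each of the $r_i$ objects defined above, since otherwise an earlier $a_j$ would lie in $\bar X$. There are $C_{L-|a_i|-r_i}^{l-r_i}$ samples with these two properties. This gives the inequality. ∎

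**Remark 2.** List all large predictors by nonincreasing size, and let $\mu$ break ties by this order. The $i$th term of (3) is then $[\mu X=a_i]$. Multiplying its factors one at a time corresponds to the recurrence of [6, Lemmas 3 and 4], and omitting factors corresponds to the truncation of [6, Theorem 5]. For this order $r_i\ge q(a_i)$, so (2) implies (1).

**Example 1.** Let $A$ consist of $\varnothing$ and all $m$-element sets, where $\varepsilon k\le m\le k$. The right-hand side of (1) is $C_L^mC_{L-m}^l/C_L^l=C_k^m$. Now order the objects and list the $m$-element sets lexicographically. Then $r_i$ counts the objects outside $a_i$ that precede its last element. The $i$th term on the right of (2) is the probability that the first $m$ test objects form $a_i$. These terms sum to 1, the exact value of $Q_\varepsilon$.

## 5. GENERATING AND DESTROYING SETS

In this section $A$ and $\mu$ are arbitrary. Mark $m$ elements of an $n$-element set. The fraction of its $j$-element subsets that contain at most $z$ marked elements is

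$$H_n^{j,m}(z)=\frac1{C_n^j}\sum_{0\le s\le z}C_m^sC_{n-m}^{j-s}.$$

We set $H_n^{j,m}(z)=0$ when $C_n^j=0$.

Suppose that, for all $a\in A$ and all training samples $X$,

$$[\mu X=a]=\sum_{v\in V_a}c_{av}[X_{av}\subseteq X][X'_{av}\subseteq\bar X].\tag{4}$$

Here $V_a$ is finite, $c_{av}\in\mathbb R$, and the *generating set* $X_{av}$ is disjoint from the *destroying set* $X'_{av}$. (A term whose two sets intersect is identically zero and is discarded.) Such a representation always exists: take one term $[U\subseteq X][\mathbb X\setminus U\subseteq\bar X]$ for each training sample $U$ with $\mu U=a$.

Put $Y_{av}=\mathbb X\setminus(X_{av}\cup X'_{av})$ and

$$L_{av}=|Y_{av}|,\qquad l_{av}=l-|X_{av}|,\qquad m_{av}=|a\cap Y_{av}|,$$

$$s_{av}=\frac lL\bigl(|a|-\varepsilon k\bigr)-|a\cap X_{av}|,\qquad P_{av}=\frac{C_{L_{av}}^{l_{av}}}{C_L^l}.$$

**Theorem 3** ([6, Theorem 2]). *For every representation* (4),

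$$\mathrm P[\mu X=a]=\sum_{v\in V_a}c_{av}P_{av},\qquad Q_\varepsilon=\sum_{a\in A}\sum_{v\in V_a}c_{av}P_{av}H_{L_{av}}^{l_{av},m_{av}}(s_{av}).$$

**Proof.** The samples satisfying both conditions of the term $(a,v)$ are $X=X_{av}\cup Z$, where $Z$ is an $l_{av}$-element subset of $Y_{av}$. Their total probability is $P_{av}$, so averaging (4) gives the first formula.

Since $\delta(a,X)=(l|a|-L|a\cap X|)/(lk)$, such a sample has $\delta(a,X)\ge\varepsilon$ exactly when $|a\cap Z|\le s_{av}$. This holds for a fraction $H_{L_{av}}^{l_{av},m_{av}}(s_{av})$ of the sets $Z$. Multiply (4) by $[\delta(a,X)\ge\varepsilon]$, average, and sum over $a$ to get the second formula. ∎

**Remark 3.** This is the argument of [6] with its preliminary lemmas merged. We claim no new idea for it.

## 6. A UNIMODAL CHAIN OF PREDICTORS

The longest computation in [6] concerns the following family. Let $|a_0|=m$, and let $x_1,\dots,x_D,x'_1,\dots,x'_D$ be distinct objects outside $a_0$. The *unimodal chain* consists of $a_0$ and

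$$a_d=a_0\cup\{x_1,\dots,x_d\},\qquad a'_d=a_0\cup\{x'_1,\dots,x'_d\},\qquad 1\le d\le D.$$

Let $\mu$ be the pessimistic ERM algorithm that prefers $a_d$ to $a'_d$ in a tie. At most two terms per predictor suffice in (4), which removes the double sums and summation identities of [6]. Write

$$g_j=\frac{C_{L-j-1}^{l-1}}{C_L^l},\qquad G_j(z)=g_jH_{L-j-1}^{l-1,m}(z),\qquad s_d=\frac lL(m+d-\varepsilon k).$$

Note that $g_j=0$ for $j>k$.

**Theorem 4** ([6, Theorem 12]). *Let $k\le D$. The predictors $a_0$, $a_d$, and $a'_d$ are returned with probabilities $P_0=C_{L-2}^{l-2}/C_L^l$, $g_d-g_{2d+1}$, and $g_d-g_{2d}$, respectively. Moreover,*

$$Q_\varepsilon=P_0H_{L-2}^{l-2,m}(s_0)+\sum_{d=1}^k\bigl(2G_d(s_d)-G_{2d}(s_d)-G_{2d+1}(s_d)\bigr).$$

**Proof.** Let $u$ be the largest $d\in\{0,\dots,D\}$ with $x_1,\dots,x_d\in\bar X$, and define $u'$ likewise for the other branch. The algorithm returns $a_u$ if $u\ge u'$, and $a'_{u'}$ otherwise. Thus $[\mu X=a_0]=[x_1,x'_1\in X]$, and for $d\ge1$

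$$[\mu X=a_d]=[u=d]-[u=d][u'\ge d+1],$$

$$[\mu X=a'_d]=[u'=d]-[u'=d][u\ge d].$$

For $d<D$, each of these four terms has one generating object, and they have $d$, $2d+1$, $d$, and $2d$ destroying objects, respectively. In each case $m_{av}=m$ and $s_{av}=s_d$. Theorem 3 gives the stated contributions of these predictors and of $a_0$.

It remains to consider $d=D$. If $D>k$, neither endpoint is ever returned, and the corresponding $g_j$ vanish. If $D=k$, each endpoint is returned for exactly one test sample, which consists of the $k$ objects of its branch. Each then has probability $1/C_L^l=g_k$ and contributes $[m\le s_k]/C_L^l=G_k(s_k)$ to $Q_\varepsilon$. This agrees with the statement because $g_{2k}=g_{2k+1}=0$. ∎

## CONCLUSIONS

The splitting and similarity bound follows from counting the test samples assigned to a largest error set that they contain. The recurrent computation of the probability of overfitting reduces to the product identity (3).

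The simplification has two limits. First, the proof of Theorem 1 shares its key observation with [6, 7]. It removes a long chain of results from [6], but the saving over [7] is smaller, and the extra steps of [7] also cover sets without a correct predictor. Second, the exact formula of Theorem 3 was already an elementary count, and we have only condensed its proof.
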